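# On the accuracy attained by particle filters with adaptive number of particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block-adaptive particle filters revise their number of particles after testing, over a window of $W$ time steps, whether certain predictive ranks are uniform. The error bound of Elvira, Míguez and Djurić for these filters takes the number of particles as given, so it does not say what accuracy the algorithm reaches. We determine that accuracy. We first extend the bound to every non-anticipating random schedule and identify its exact leading term. We then analyse the feedback loop for well-specified, time-homogeneous mixing models. Under a necessary and generically satisfied condition, the uniformity test drives the number of particles to order $\sqrt W$ and every $L_p$ error to order $W^{-1/4}$. We obtain the limit law of the number of particles and the exact constant in the mean square error. Conversely, no rule of this type that tends to remove particles from an exact filter has a better rate, whatever test it applies to the ranks. Finally, we give a rule without ranks that meets a prescribed time-averaged error on every observation sequence, at asymptotically the cost of the best constant number of particles chosen in hindsight.

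## 1 Introduction

State-space models describe a hidden Markov process that is observed through noise. The conditional law of the current state can rarely be computed in closed form, and particle filters (PFs) approximate it by a weighted random sample (Gordon et al. 1993; Del Moral 2004).

The size of this sample fixes both cost and accuracy. The size needed for a given accuracy depends on features of the model that the user seldom knows, so it is natural to let the algorithm select it. One must then ask which size is selected and which error results.

### 1.1 Particle filtering with a varying number of particles

Fox (2003) selects the sample size from a discretised Kullback–Leibler criterion. Le Gland and Oudjane (2004) sample until the total weight reaches a threshold, and prove time-uniform bounds for that scheme. Lee and Whiteley (2018) allocate particles using variance estimates from preliminary runs, and Olsson and Douc (2019) estimate the variance online.

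For a fixed number of particles, the time-uniform bounds of Del Moral and Guionnet (2001) have been followed by results on non-compact spaces (Douc et al. 2014; Del Moral and Gerber 2026) and on the forgetting of the whole particle system (Karjalainen et al. 2023). In these works the sample size does not react to the output of the filter.

### 1.2 Some background

Elvira et al. (2017) proposed to rank each observation among $K$ fictitious observations drawn from the particle predictive distribution. For an exact filter the ranks are independent and uniform. Their algorithm tests uniformity at the end of each block and updates the number of particles accordingly. A variant tests correlation (Elvira et al. 2016).

The closest result to ours is Theorem 1 of Elvira et al. (2021). Suppose that block $n$ has length $W_n$ and uses $M_n$ particles. Let $\mathsf E_n$ be the largest $L_p$ error at its end, over test functions bounded by one. For mixing kernels and likelihoods bounded above and below, they prove that
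$$\mathsf E_n\le C M_n^{-1/2}+C\rho^{W_n}\,\mathsf E_{n-1},\qquad \rho<1. \tag{1.1}$$
They also show that exactly uniform ranks imply $K$ moment identities for the predictive distribution.

In (1.1), $M_n$ stands outside the expectation. In the algorithm it is a random function of the same simulations that cause the error. Moreover, neither result says how large $M_n$ becomes. To our knowledge, no rate has been proved for the error that the adaptive algorithm attains.

### 1.3 Contributions

Theorem 1 replaces (1.1) by a bound for arbitrary non-anticipating random schedules, with an exact first-order formula for the mean square error (MSE).

Our main result, Theorem 2, eliminates $M_n$. For the uniformity test with windows of length $W$, the $L_p$ error throughout block $n$ is at most
$$C_p\big(W^{-1/4}+e^{-c_pn}\big),$$
for every initial number of particles, provided that an explicit vector $\beta$ is nonzero. The theorem also gives the limit law of $M_n$ and the exact asymptotic MSE, and shows that the condition on $\beta$ is necessary. Proposition 1 shows that it holds generically.

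Theorem 3 proves that the rate $W^{-1/4}$ cannot be improved by another test on the ranks. Theorem 4 gives a different rule that attains a prescribed time-averaged error with leading constant one.

Theorems 1 and 4 need only the mixing and likelihood assumptions behind (1.1), which we do not relax. Theorems 2 and 3 concern the law of the ranks, and they also assume that a time-homogeneous model generates the data.

Several of our tools are classical. The telescoping decomposition and the variance and bias coefficients go back to Del Moral (2004) and Del Moral et al. (2007). We use the two-copy formula for the $\chi^2$ divergence of a mixture (Ingster and Suslina 2003) and a complex contraction argument in the manner of Han and Marcus (2006). Theorem 4 combines the idea of pilot runs with a telescoped feedback identity similar to that of Gibbs and Candès (2021).

### 1.4 Organization of the paper

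Section 2 describes the algorithms. Section 3 states the error bounds. Section 4 treats the limits of rank statistics and the alternative rule. Section 5 concludes, and the appendices contain the proofs.

## 2 Background

### 2.1 State-space models and particle filtering

The state $X_t$ takes values in a Borel set $\mathcal X\subseteq\mathbb R^{d_x}$, with prior $\pi_0$ and Markov kernels $\kappa_t$. The scalar observation $Y_t=y_t$ yields a likelihood $g_t(x)\propto p(y_t|x)$. We write $(f,\alpha)=\int f\,d\alpha$, and we let $\kappa_t$ act on both measures and functions. The predictive and filtering measures satisfy
$$\xi_t=\kappa_t\pi_{t-1},\qquad (f,\pi_t)=\frac{(fg_t,\xi_t)}{(g_t,\xi_t)}.$$

The bootstrap filter (BF) starts from $\hat\pi_0=\pi_0$. At time $t$ it draws $N_t$ conditionally independent particles from $\zeta_t=\kappa_t\hat\pi_{t-1}$, which amounts to multinomial resampling followed by propagation. With $\hat\xi_t$ their empirical measure, the estimate and its error are
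$$(f,\hat\pi_t)=\frac{(fg_t,\hat\xi_t)}{(g_t,\hat\xi_t)},\qquad e_t(f)=(f,\hat\pi_t)-(f,\pi_t).$$
Let $\mathcal F_t$ be generated by the observations and all simulations up to time $t$. A schedule $(N_t)$ is *non-anticipating* if each $N_t$ is $\mathcal F_{t-1}$-measurable.

### 2.2 Block-adaptive selection of the number of particles

Put $G_y(x)=\int_{-\infty}^y p(y'|x)\,dy'$. The exact and approximate predictive distribution functions of $Y_t$ are $F_t(y)=(G_y,\xi_t)$ and $\hat F_t(y)=(G_y,\hat\xi_t)$. Let $t_n=nW$.

> **Table 1. Block-adaptive BF.** Choose a power of two $M_1$. For $n=1,2,\dots$:
> 1. For $t_{n-1}<t\le t_n$, perform a BF step with $N_t=M_n$. Draw $K$ independent fictitious observations from $\hat F_t$, and let $A_t$ be the number of them below $y_t$.
> 2. Compute a decision $J_n\in\{-1,0,1\}$ as a function of $A_{t_{n-1}+1},\dots,A_{t_n}$.
> 3. Set $M_{n+1}=\max\{1,2^{J_n}M_n\}$.

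We impose no upper limit on $M_n$.

### 2.3 Rules for adapting the number of particles

A *rank rule* is any choice, for each $W$, of the function in Step 2.

The *Pearson rule* uses the test of Elvira et al. (2017). Let $O_n\in\mathbb R^{K+1}$ count the occurrences of the ranks $0,\dots,K$ in block $n$. Let $\mathbf u$ be the uniform probability vector, and set
$$T_n=\frac{K+1}{W}\,|O_n-W\mathbf u|^2 .$$
Given $0<p_\ell<p_h<1$, define $c_\ell>c_h$ by $\mathbb P(\chi^2_K\ge c_\ell)=p_\ell$ and $\mathbb P(\chi^2_K\ge c_h)=p_h$. The rule sets $J_n=1$ if $T_n\ge c_\ell$, $J_n=-1$ if $T_n\le c_h$, and $J_n=0$ otherwise.

## 3 Error bounds for block-adaptive particle filters

### 3.1 Notation and assumptions

**Assumption 1 (Mixing kernel).** There are $m\ge1$ and $\varepsilon\in(0,1)$ such that the $m$-step kernels satisfy $\kappa_{t+m|t}(\cdot|x)\ge\varepsilon\,\kappa_{t+m|t}(\cdot|x')$ for all $t,x,x'$.

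**Assumption 2 (Bounds).** The likelihoods can be normalised so that $0<\gamma\le g_t\le1$ for all $t$.

Test functions satisfy $|f|\le1$. The letters $C,c$ denote positive constants that may change from line to line. In Theorems 1 and 4 they depend only on $m,\varepsilon,\gamma$. Elsewhere they may also depend on the model, on $K$ and on the rule, but never on $t,n,W,M_1$ or $f$. We set
$$H=(\varepsilon\gamma^m)^{-1},\qquad \rho=(1-H^{-2})^{1/m},\qquad \theta=\rho^{1/4}.$$

For fixed observations and $1\le s\le t$, let
$$L_{s,t}f(x)=\mathbb E\Big[f(X_t)\prod_{r=s}^t g_r(X_r)\,\Big|\,X_s=x\Big],$$
$$h_{s,t}=\frac{L_{s,t}1}{(L_{s,t}1,\xi_s)},\qquad \phi_{s,t}=\frac{L_{s,t}f}{L_{s,t}1}-(f,\pi_t).$$
Then $(h_{s,t}\phi_{s,t},\xi_s)=0$. The bias and variance coefficients are
$$b_{s,t}(f)=-(h_{s,t}^2\phi_{s,t},\xi_s),\qquad v_{s,t}(f)=(h_{s,t}^2\phi_{s,t}^2,\xi_s).$$
Their sums over $s\le t$ are denoted $b_t(f)$ and $v_t(f)$.

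Replacing the last likelihood $g_t$ by $1$ turns $e_t(f)$ into $(f,\hat\xi_t-\xi_t)$. We write $b^\circ$ and $v^\circ$ for the coefficients in that case.

### 3.2 Random numbers of particles

So that the analysis can be restarted at any time, we allow $\hat\pi_0$ to be an arbitrary probability measure. Put $d=0$ if $\hat\pi_0=\pi_0$ and $d=1$ otherwise, and define
$$\omega_0=d,\qquad \omega_t=\max\{N_t^{-1/2},\ \theta\,\omega_{t-1}\}.$$

**Theorem 1.** *Fix the observations and let Assumptions 1 and 2 hold. For every non-anticipating schedule and all $t\ge1$, $p\ge1$,*
$$\|e_t(f)/\omega_t\|_p\le C\sqrt p,\qquad \|e_t(f)\|_p\le C\sqrt p\,\|\omega_t\|_p . \tag{3.1}$$
*Moreover,*
$$\Big|\mathbb E e_t(f)-\sum_{s\le t}b_{s,t}(f)\,\mathbb E N_s^{-1}\Big|+\Big|\mathbb E e_t(f)^2-\sum_{s\le t}v_{s,t}(f)\,\mathbb E N_s^{-1}\Big|\le C\,\mathbb E\omega_t^3+Cd\,\theta^t. \tag{3.2}$$

See Appendix A for a proof.

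At the end of a block we have $\omega_{t_n}=\max\{M_n^{-1/2},\theta^W\omega_{t_{n-1}}\}$. This is the recursion in (1.1), now valid along each realisation of the schedule. For Table 1 with $2\theta^{2W}\le1$, the inequality $M_{n-j}\ge2^{-j}M_n$ gives
$$\omega_t\le\sqrt{2/M_n}\qquad\text{for } t_{n-1}<t\le t_n. \tag{3.3}$$

### 3.3 The error attained by the Pearson rule

**Assumption 3 (Data).** The kernel $\kappa_t=\kappa$ and the density $p(y|x)$ do not depend on time, and $p(y|x)\ge\gamma\,p(y|x')$ for all $y,x,x'$. The observations are generated by the model.

The ratio bound makes Assumption 2 hold for almost every observation sequence. It is satisfied, for example, when a bounded function of the state is observed in Laplace, logistic or Student noise. Under Assumption 3, expectations include the observations, and $\mu$ denotes the invariant law of $\kappa$.

Let $\mathbf Q(z)\in\mathbb R^{K+1}$ be the vector of $\mathrm{Bin}(K,z)$ probabilities, and define
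$$\beta_t=\int\Big[\mathbf Q'(F_t(y))\,b_t^\circ(G_y)+\tfrac12\mathbf Q''(F_t(y))\,v_t^\circ(G_y)\Big]dF_t(y).$$
By Lemma 2 in Appendix B, the limits
$$\beta=\lim_{t\to\infty}\mathbb E\beta_t,\qquad \sigma^2(f)=\lim_{t\to\infty}\mathbb E v_t(f)$$
exist. With $M$ particles, the law of a rank turns out to be $\mathbf u+\beta/M+O(M^{-3/2})$. The relevant scale for $M$ is therefore
$$M^\circ=|\beta|\sqrt{(K+1)W}.$$

Let $\chi^2_K(\lambda)$ be a noncentral chi-square variable with noncentrality $\lambda$, and put
$$p^+(\lambda)=\mathbb P(\chi^2_K(\lambda)\ge c_\ell),\qquad p^-(\lambda)=\mathbb P(\chi^2_K(\lambda)\le c_h).$$
For $x>0$, consider the birth-and-death chain on $\mathbb Z$ that moves from $j$ to $j\pm1$ with probability $p^\pm(x^24^{-j})$. Its reversible measure $\nu^x$ satisfies
$$\frac{\nu^x(j+1)}{\nu^x(j)}=\frac{p^+(x^24^{-j})}{p^-(x^24^{-j-1})}.$$
This ratio tends to $\infty$ as $j\to-\infty$ and to $p_\ell/(1-p_h)$ as $j\to\infty$, locally uniformly in $x$. If $p_\ell<1-p_h$, we can therefore normalise $\nu^x$ to a probability measure, continuous in $x$, and set
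$$\Theta(x)=x\sum_{j\in\mathbb Z}2^{-j}\nu^x(j).$$
The function $\Theta$ is positive and continuous, satisfies $\Theta(2x)=\Theta(x)$, and depends only on $K,p_\ell,p_h$.

**Theorem 2.** *Let Assumptions 1 and 3 hold, and run Table 1 with the Pearson rule from any $M_1$.*

*(a) If $\beta\ne0$, there is $W_0$ such that, for all $W\ge W_0$, $p\ge1$, $n\ge1$ and $t_{n-1}<t\le t_n$,*
$$\|e_t(f)\|_p\le C_p\big(W^{-1/4}+e^{-c_pn}\big).$$

*(b) If $\beta\ne0$ and $p_\ell<1-p_h$, then*
$$\lim_{W\to\infty}\limsup_{n\to\infty}\big\|\mathrm{Law}(\log_2M_n)-\nu^{M^\circ}\big\|_{\rm TV}=0,$$
$$\lim_{W\to\infty}\limsup_{n\to\infty}\big|M^\circ\,\mathbb E e_{t_n}(f)^2-\sigma^2(f)\,\Theta(M^\circ)\big|=0 .$$

*(c) If $\beta=0$, $p_\ell<1-p_h$ and $\mathrm{Var}_\mu(f)>0$, then*
$$\lim_{W\to\infty}\liminf_{n\to\infty}\sqrt W\,\mathbb E e_{t_n}(f)^2=\infty .$$

See Appendix B for a proof. Case (c) is exceptional in the following sense.

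**Proposition 1.** *Let Assumptions 1 and 3 hold and let $K\ge2$. Suppose that $Y_t$ is not independent of $X_t$ when $X_t\sim\mu$. For $\tau\in[0,1]$, let $\beta(\tau)$ be the vector $\beta$ for the model with kernel $\kappa^\tau(\cdot|x)=(1-\tau)\mu+\tau\kappa(\cdot|x)$. Then $\beta(0)\ne0$, and $\beta(\tau)=0$ for at most finitely many $\tau$.*

See Appendix C for a proof.

**Remark 1.** In Table 3 of Elvira et al. (2021), raising $W$ from 50 to 200 multiplies the average number of particles by about 1.6 to 2.0, whatever the initial number. Theorem 2 predicts a factor of 2 in scale and no dependence on $M_1$. The agreement is only indicative. The simulated model does not satisfy our assumptions, and its thresholds $(p_\ell,p_h)=(0.2,0.6)$ give $\nu^x(j)\asymp2^{-j}$ as $j\to\infty$, so the limiting number of particles has infinite mean.

## 4 Analysis of the rank statistics

### 4.1 A converse theorem

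Each $\hat F_t$ has an error of order $M^{-1/2}$. One might therefore expect a well-designed test to detect that error from about $M$ ranks. In fact, order $M^2$ ranks are needed, even if their serial dependence is used.

**Proposition 2.** *Let Assumptions 1 and 3 hold. For any rank rule, the law of the ranks of block $n$ given $\mathcal F_{t_{n-1}}$ is within total variation distance*
$$C\sqrt W/M_n+\iota_n$$
*of the uniform law on $\{0,\dots,K\}^W$. Here $\iota_n\ge0$ is $\mathcal F_{t_{n-1}}$-measurable, $\iota_1=0$, and for $n\ge2$,*
$$\mathbb E[\iota_n|\mathcal F_{t_{n-2}}]\le C(M_{n-1}^{-1/2}+\theta^W).$$

A lower bound on the error must exclude rules that add particles regardless of the evidence. Let $\mathbb E_0$ denote expectation under independent uniform ranks. We call a rank rule *economical with exponent $a>0$* if there is $\varrho<1$ such that $\mathbb E_0\,2^{aJ_n}\le\varrho$ for all large $W$.

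This holds for small $a$ whenever, for an exact filter, halving is more likely than doubling by a fixed margin. For the Pearson rule,
$$\lim_{W\to\infty}\mathbb E_0\,2^{aJ_n}=1+(2^a-1)\big(p_\ell-2^{-a}(1-p_h)\big).$$
That rule is therefore economical with every exponent $a>0$ such that $2^a<(1-p_h)/p_\ell$.

**Theorem 3.** *Let Assumptions 1 and 3 hold, and use a rank rule that is economical with exponent $a$. For all large $W$,*
$$\limsup_{n\to\infty}\mathbb E M_n^a\le CW^{a/2},\qquad \liminf_{n\to\infty}\mathbb E e_{t_n}(f)^2\ge c\,\mathrm{Var}_\mu(f)\,W^{-1/2}.$$

See Appendix D for proofs of both results. To reach a root mean square error $\eta$, every such rule needs windows of length at least of order $\eta^{-4}$.

### 4.2 Assessment without fictitious observations

A different statistic avoids this restriction. Fix $f$, a slack $0<\delta\le\frac12$ and a tolerance $0<\eta\le\delta^3$. Run two independent pilot BFs $\hat\pi'_t,\hat\pi''_t$ with $P=\lceil\delta^{-4}\rceil$ particles each. Starting from $\hat v_1=1$, set
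$$z_t=\frac P2\big((f,\hat\pi_t')-(f,\hat\pi_t'')\big)^2,\qquad \hat v_{t+1}=(1-\delta^4)\hat v_t+\delta^4(z_t+\delta).$$
The main BF uses $N_t=\lceil\hat v_t/\eta^2\rceil$ particles. This rule requires no knowledge of $m,\varepsilon,\gamma$.

**Theorem 4.** *Fix any observation sequence and let Assumptions 1 and 2 hold. Let $I$ be any interval of at least $\delta^{-6}$ time steps, and let $\bar v_I$ be the average of $v_t(f)$ over $I$. Then*
$$\frac1{|I|}\sum_{t\in I}\mathbb E e_t(f)^2\le(1+C\delta)\eta^2,\qquad \frac1{|I|}\sum_{t\in I}\mathbb E[N_t+2P]\le\frac{\bar v_I+C\delta}{\eta^2}.$$
*Conversely, if a BF with a constant number $M\ge\delta^{-2}$ of particles has average MSE at most $\eta^2$ on $I$, then $M\ge(\bar v_I-C\delta)/\eta^2$.*

See Appendix E for a proof. The required length of $I$ does not depend on $\eta$. The guarantee concerns averages over intervals, and we make no such claim for individual times.

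## 5 Summary and conclusions

We have extended the error bound for block-adaptive PFs to random schedules and determined where the adaptation leads. The rank histogram deviates from uniformity at order $1/M$, while a window of length $W$ resolves deviations of order $W^{-1/2}$. When $\beta\ne0$ and $p_\ell<1-p_h$, the Pearson rule therefore settles at order $\sqrt W$ particles, with MSE asymptotic to $\sigma^2(f)\Theta(M^\circ)/M^\circ$. No economical rank rule has a better rate. Comparing two small pilot filters removes the link between window length and attainable accuracy.

Our results do not cover models without uniform mixing, or tests in which $K$ grows with $W$.

## Appendix A. Proof of Theorem 1

We use Hoeffding's lemma in the following form. If $U$ is the mean of $N$ independent centred variables bounded by $a$, then $\mathbb Ee^{\lambda U}\le e^{\lambda^2a^2/(2N)}$. Consequently $\|U\|_p\le Ca\sqrt{p/N}$ and $\mathbb E\exp(cNU^2/a^2)\le2$.

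The next lemma is standard (Del Moral 2004, Chapter 4), and we include the short argument.

**Lemma 1.** *Under Assumptions 1 and 2, $H^{-1}\le h_{s,t}\le H$ and $|\phi_{s,t}|\le C\rho^{t-s}$, whatever the probability measure $\xi_s$.*

*Proof.* If $t-s<m$, then $\gamma^m\le L_{s,t}1\le1$. Otherwise $L_{s,t}1$ lies between $\gamma^m$ and $1$ times $\kappa_{s+m|s}L_{s+m,t}1$. In both cases $L_{s,t}1(x)\le H\,L_{s,t}1(x')$, which proves the first claim.

For $t-s\ge m$ we have $\phi_{s,t}=\Pi\phi_{s+m,t}$, with the Markov kernel
$$\Pi(dx'|x)=\frac{L_{s+m,t}1(x')}{L_{s,t}1(x)}\ \mathbb E\Big[\prod_{r=s}^{s+m-1}g_r(X_r);\ X_{s+m}\in dx'\,\Big|\,X_s=x\Big].$$
Any row of $\Pi$ dominates $H^{-2}$ times any other row. Hence $\Pi$ contracts oscillations by the factor $1-H^{-2}$. Since $(h_{s,t}\phi_{s,t},\xi_s)=0$, the oscillation of $\phi_{s,t}$ bounds its supremum norm. ∎

**Decomposition.** Fix $t$ and $f$, and drop the index $t$. Let $\mathcal E_s(\alpha)=(h_s\phi_s,\alpha)/(h_s,\alpha)$. This is the error at time $t$ of the exact filter restarted at time $s$ from the predictive measure $\alpha$. Thus $\mathcal E_s(\hat\xi_s)=\mathcal E_{s+1}(\zeta_{s+1})$ for $s<t$, and $\mathcal E_t(\hat\xi_t)=e_t(f)$. Put
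$$U_s=\frac{\big(h_s(\phi_s-\mathcal E_s(\zeta_s)),\hat\xi_s\big)}{(h_s,\zeta_s)},\qquad V_s=\frac{(h_s,\hat\xi_s)}{(h_s,\zeta_s)}-1 .$$
Telescoping the differences $\mathcal E_s(\hat\xi_s)-\mathcal E_s(\zeta_s)$ gives
$$e_t(f)=\mathcal E_1(\zeta_1)+\sum_{s=1}^t\frac{U_s}{1+V_s},\qquad |\mathcal E_1(\zeta_1)|\le Cd\rho^t,\qquad 1+V_s\ge H^{-2}. \tag{A.1}$$

Given $\mathcal F_{s-1}$, both $U_s$ and $V_s$ are means of $N_s$ independent centred variables. These are bounded by $C\rho^{t-s}$ and $C$ respectively. Hence
$$\mathbb E\big[\,|\rho^{s-t}U_s|^p+|V_s|^p\,\big|\,\mathcal F_{s-1}\big]^{1/p}\le C\sqrt{p/N_s}. \tag{A.2}$$
By the definition of $\omega_t$,
$$N_s^{-1/2}\le\omega_s\le\theta^{s-t}\omega_t,\qquad d\,\theta^t\le\omega_t. \tag{A.3}$$

**Proof of (3.1).** By (A.1) and (A.3),
$$|e_t(f)|/\omega_t\le C+C\sum_s\theta^{s-t}\sqrt{N_s}\,|U_s|.$$
By (A.2), the $s$th summand has $L_p$ norm at most $C\sqrt p\,(\rho/\theta)^{t-s}$. Similarly, $\|U_s\|_p\le C\sqrt p\,(\rho/\theta)^{t-s}\|\omega_t\|_p$. Summing over $s$ proves both inequalities.

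**Proof of (3.2).** We have
$$N_s\mathbb E[U_sV_s|\mathcal F_{s-1}]=\frac{\big(h_s^2(\phi_s-\mathcal E_s(\zeta_s)),\zeta_s\big)}{(h_s,\zeta_s)^2},$$
$$N_s\mathbb E[U_s^2|\mathcal F_{s-1}]=\frac{\big(h_s^2(\phi_s-\mathcal E_s(\zeta_s))^2,\zeta_s\big)}{(h_s,\zeta_s)^2}.$$
With $\xi_s$ in place of $\zeta_s$, the right sides equal $-b_{s,t}$ and $v_{s,t}$. By Lemma 1, they differ from these values by at most $C\rho^{t-s}\Xi_s$, where
$$\Xi_s=\sum_{i=1}^2\sum_{j=0}^2\big|\big(h_s^i(\rho^{s-t}\phi_s)^j,\ \zeta_s-\xi_s\big)\big|.$$
Since $(\varphi,\zeta_s-\xi_s)=e_{s-1}(\kappa_s\varphi)$, (3.1) and (A.3) give $\|\Xi_s\|_3\le C\theta^{s-t}\|\omega_t\|_3$. Hölder's inequality and $\rho=\theta^4$ now yield
$$\big|\mathbb EU_sV_s+b_{s,t}\mathbb EN_s^{-1}\big|+\big|\mathbb EU_s^2-v_{s,t}\mathbb EN_s^{-1}\big|+\mathbb E|U_s|V_s^2\le C\theta^{t-s}\,\mathbb E\omega_t^3. \tag{A.4}$$
The bias formula follows from (A.4), $\mathbb EU_s=0$ and the identity $U/(1+V)=U-UV+UV^2/(1+V)$.

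For the second moment, write
$$e_t(f)=\mathcal E_1(\zeta_1)+S+R,\qquad S=\sum_sU_s,\qquad |R|\le H^2\sum_s|U_sV_s|. \tag{A.5}$$
The $U_s$ are martingale differences, so $\mathbb ES^2=\sum_s\mathbb EU_s^2$. By (A.2) and (A.3), $\|R\|_{3/2}\le C\|\omega_t\|_3^2$ and $\|2S+R\|_3\le C\|\omega_t\|_3$. Hence $|\mathbb E(S+R)^2-\mathbb ES^2|\le C\,\mathbb E\omega_t^3$. Since $|e_t(f)|\le2$, the term $\mathcal E_1(\zeta_1)$ changes the second moment by at most $Cd\rho^t$. Now (A.4) completes the proof. ∎

**Restarting.** Suppose that $N_s=M$ for $r<s\le t$, where $M$ is $\mathcal F_r$-measurable. Apply Theorem 1 with time origin $r$. The coefficients with $s\le r$ sum to $O(\rho^{t-r})$. For fixed observations we obtain
$$\begin{aligned}
\mathbb E[|e_t(f)|^p\,|\,\mathcal F_r]^{1/p}&\le C\sqrt p\,(M^{-1/2}+\theta^{t-r}),\\
\mathbb E[e_t(f)\,|\,\mathcal F_r]&=b_t(f)/M+O(M^{-3/2}+\theta^{t-r}),\\
\mathbb E[e_t(f)^2\,|\,\mathcal F_r]&=v_t(f)/M+O(M^{-3/2}+\theta^{t-r}).
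\end{aligned}\tag{A.6}$$
The terms $\theta^{t-r}$ are absent if $r=0$ and $d=0$. The same formulas hold for $(f,\hat\xi_t-\xi_t)$, with $b^\circ_t$ and $v^\circ_t$.

Under Assumption 3 we apply these results conditionally on the entire observation sequence, and then integrate. This is legitimate because the random numbers driving the algorithm are independent of the data. For the same reason, future observations have the same law given $\mathcal F_r$ as given $Y_{1:r}$.

## Appendix B. Proof of Theorem 2

Parts (b) and (c) use Appendix D, which does not depend on the present appendix.

**Lemma 2.** *Under Assumptions 1 and 3, the limits $\beta$ and $\sigma^2(f)$ exist, and for $0\le r<t$,*
$$\big|\mathbb E[\beta_t|\mathcal F_r]-\beta\big|+\big|\mathbb E[v_t(f)|\mathcal F_r]-\sigma^2(f)\big|\le C\theta^{t-r}.$$

*Proof.* Let $\beta_t^{(k)}$ be computed as $\beta_t$, but with time origin $t-k$ and prior $\mu$ at that time. It is a fixed bounded function of $Y_{t-k+1:t}$.

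By Lemma 1, restarting changes $\xi_s$ by at most $C\rho^{s-t+k}$ in total variation. For fixed observations, $b^\circ_{s,t}$ and $v^\circ_{s,t}$ are bounded by $C\rho^{t-s}$ and are $C\rho^{t-s}$-Lipschitz functions of $\xi_s$. It follows that $|\beta_t-\beta_t^{(k)}|\le C(k+1)\rho^k$.

The same bound holds for $|\beta_t^{(k+1)}-\beta_t^{(k)}|$. The stationary means of $\beta_t^{(k)}$ therefore converge to some $\beta$, at the rate $C(k+1)\rho^k$.

Take $k=\lfloor(t-r)/2\rfloor$. By Assumption 1, the law of $X_{t-k}$ given $\mathcal F_r$ is within $C\rho^k$ of $\mu$. Hence $|\mathbb E[\beta_t|\mathcal F_r]-\beta|\le C(k+1)\rho^k\le C\theta^{t-r}$. The argument for $v_t(f)$ is identical. ∎

**Lemma 3.** *For the Pearson rule, condition on $\mathcal F_{t_{n-1}}$ and write $M=M_n$. The following statements hold uniformly in $n$ and in the past.*

1. *For each $D\ge1$, uniformly over $M/\sqrt W\in[1/D,D]$,*
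$$\mathbb P(J_n=\pm1)=p^\pm\big((M^\circ/M)^2\big)+o(1)\qquad\text{as } W\to\infty.$$
2. *If $\beta\ne0$, there is a power of two $M_*$, independent of $W$, such that $\mathbb P(J_n\ne1)\le CM^2/W$ for $M\ge M_*$.*
3. *There is $c_*\in(0,1)$ such that $\mathbb P(J_n=1)\ge c_*$ for all $M$ and all large $W$.*

*Proof.* Let $I_t\in\mathbb R^{K+1}$ be the indicator vector of $A_t$. Given $\mathcal F_{t-1}$ and the particles at time $t$, the observation $Y_t$ has distribution function $F_t$. The conditional mean of $I_t$ is therefore
$$q_t=\int\mathbf Q(\hat F_t(y))\,dF_t(y),\qquad\text{whereas}\qquad \int\mathbf Q(F_t(y))\,dF_t(y)=\mathbf u .$$

Choose an integer $1\le k\le C\log(2M)$ with $\theta^k\le M^{-3/2}$. Expand $\mathbf Q(\hat F_t(y))$ to second order in $(G_y,\hat\xi_t-\xi_t)$, with a cubic remainder. Apply (A.6) for each $y$, and then Lemma 2. For $t_{n-1}+k\le t\le t_n$ this gives
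$$\|q_t-\mathbf u\|_2\le CM^{-1/2},\qquad \big|\mathbb E[q_t|\mathcal F_{t-k}]-\mathbf u-\beta/M\big|\le CM^{-3/2}. \tag{B.1}$$

For these $t$, the variables $q_t-\mathbb E[q_t|\mathcal F_{t-k}]$ have $L_2$ norm at most $CM^{-1/2}$ and are orthogonal at lags of $k$ or more. Their sum thus has norm at most $C\sqrt{kW/M}$. The remaining times of the block contribute $O(k)$. Therefore
$$\frac{O_n-W\mathbf u}{\sqrt W}=Z+\frac{\sqrt W}{M}\beta+R'+R'',\qquad Z=\frac1{\sqrt W}\sum_t(I_t-q_t), \tag{B.2}$$
where
$$\|Z\|_2\le1,\qquad |R'|\le C\sqrt W\,M^{-3/2},\qquad \|R''\|_2\le C\sqrt{k/M}+Ck/\sqrt W .$$

*Part 1.* Take any sequence of pasts with $W\to\infty$ and $M/\sqrt W\in[1/D,D]$. Then $R'$ and $R''$ tend to zero. The martingale $Z$ has increments bounded by $2/\sqrt W$. By (B.1), their summed conditional covariances converge in $L_1$ to $\Sigma=\mathrm{diag}(\mathbf u)-\mathbf u\mathbf u^\top$. These two facts imply $Z\Rightarrow\mathcal N(0,\Sigma)$, by the martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1, with constant limiting variance).

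The matrix $(K+1)\Sigma$ is the orthogonal projection onto the vectors with zero sum, and $\beta$ is such a vector. Along any subsequence with $(M^\circ/M)^2\to\lambda$, we thus have $T_n\Rightarrow\chi_K^2(\lambda)$. This proves Part 1.

*Part 2.* We may assume $M\le\sqrt W$, so that $\|Z+R''\|_2\le C$. Choose $M_*$ so that $|R'|\le\sqrt W|\beta|/(2M)$ for $M\ge M_*$. If $T_n<c_\ell$, then (B.2) gives
$$|Z+R''|+\sqrt{c_\ell}\ge\sqrt W|\beta|/(2M).$$
Markov's inequality for the square of the left side proves the claim.

*Part 3.* The variables $F_t(Y_t)$ in the block are independent and uniform. With probability at least $\frac12$, at least half of them lie in $[\frac14,\frac34]$. Assumption 3 gives $\hat F_t\ge\gamma F_t$ and $1-\hat F_t\ge\gamma(1-F_t)$. At those times, therefore, $\hat F_t(Y_t)\in[\gamma/4,1-\gamma/4]$.

Given the observations and particles of the block, the number of zero ranks is a sum of independent Bernoulli variables with means $(1-\hat F_t(Y_t))^K$. On the event above its variance is at least $cW$. By the Berry–Esseen theorem, for large $W$ it exceeds its mean by $\sqrt{c_\ell W}$ with probability bounded below. The same is true of falling short of its mean by that amount. At least one of these two events forces $T_n\ge c_\ell$. ∎

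**Proof of (a).** Fix $q>0$ and write $M_*=2^{j_*}$. Define $\mathcal V(M)=M^{-q}$ for $M\ge M_*$, and
$$\mathcal V(2^j)=M_*^{-q}+1-(c_*/2)^{j_*-j}\qquad\text{for }0\le j\le j_* .$$
The ratio $\mathcal V(M)/M^{-q}$ is bounded above and below by positive constants depending on $q$. We bound $\mathbb E[\mathcal V(M_{n+1})|\mathcal F_{t_{n-1}}]$ in three ranges.

- If $M_n=2^j<M_*$, then by Lemma 3(3) the conditional mean of $(c_*/2)^{j_*-\log_2M_{n+1}}$ is at least $2(c_*/2)^{j_*-j}$. The bound is thus $\mathcal V(M_n)-(c_*/2)^{j_*}\le(1-c)\mathcal V(M_n)$.
- If $M_*\le M_n\le\sqrt W/D$, then by Lemma 3(2) the bound is $(2^{-q}+C_qD^{-2})\mathcal V(M_n)$. We fix $D=D_q$ so that this factor is below one.
- In the remaining case $M_{n+1}\ge\sqrt W/(2D)$, and the bound is $C_qW^{-q/2}$.

Hence $\mathbb E\mathcal V(M_{n+1})\le(1-c_q)\mathbb E\mathcal V(M_n)+C_qW^{-q/2}$. Since $\mathcal V\le2$, iteration gives
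$$\mathbb EM_n^{-q}\le C_q\big(W^{-q/2}+e^{-c_qn}\big). \tag{B.3}$$
Taking $q=p/2$ and using (3.1) and (3.3) proves (a).

**Proof of (b).** The rule is economical with some exponent $a$. By (B.3) and Theorem 3, for all large $W$,
$$\limsup_{n\to\infty}\ \mathbb E\big[(M^\circ/M_n)^2+(M_n/M^\circ)^a\big]\le C. \tag{B.4}$$
Write $M^\circ=2^ix$ with $i\in\mathbb Z$ and $x\in[1,2)$. By compactness, it suffices to consider sequences $W\to\infty$ along which $x\to x_*\in[1,2]$. Put $j_n=\log_2M_n-i$.

Let $\epsilon>0$. By (B.4), there is a finite set $\mathcal J\subset\mathbb Z$, independent of $W$, with $\limsup_n\mathbb P(j_n\notin\mathcal J)\le\epsilon$. The birth-and-death chain with parameter $x_*$ is irreducible, positive recurrent and, as $c_h<c_\ell$, aperiodic. Choose $k$ so that its law after $k$ steps from any point of $\mathcal J$ is within $\epsilon$ of $\nu^{x_*}$.

On the states within distance $k$ of $\mathcal J$, Lemma 3(1) shows that the conditional transition probabilities of $(j_n)$ converge to those of this chain, uniformly in the past. Thus
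$$\limsup_n\|\mathrm{Law}(j_{n+k})-\nu^{x_*}\|_{\rm TV}\le2\epsilon+o(1).$$
Since $\nu^x\to\nu^{x_*}$ and $\nu^{M^\circ}$ is the translate of $\nu^x$ by $i$, the first claim follows.

By (B.4), the variables $M^\circ/M_n$ are uniformly integrable in this iterated limit. Therefore $\limsup_n|\mathbb E[M^\circ/M_n]-\Theta(M^\circ)|\to0$. Finally, (A.6) and Lemma 2 give
$$\mathbb E[e_{t_n}(f)^2|\mathcal F_{t_{n-1}}]=\sigma^2(f)/M_n+O(M_n^{-3/2}+\theta^W).$$
By (B.3), $\limsup_nM^\circ\,\mathbb EM_n^{-3/2}\le CW^{-1/4}$. This proves the second claim.

**Proof of (c).** Fix $D'\ge1$. Since $\beta=0$, Lemma 3(1) shows that $\mathbb E[2^{aJ_n}|\mathcal F_{t_{n-1}}]\le\varrho+o(1)$ on the range $\sqrt W/D'\le M_n\le D\sqrt W$, with $D$ as in (D.5).

For large $W$, the derivation of (D.5) then remains valid with the threshold $\sqrt W/D'$ in place of $D\sqrt W$. Hence
$$\limsup_n\mathbb EM_n^a\le C+C(\sqrt W/D')^a,$$
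with $C$ independent of $D'$. Apply (D.6), let $W\to\infty$, and then let $D'\to\infty$. ∎

## Appendix C. Proof of Proposition 1

Each $\kappa^\tau$ leaves $\mu$ invariant. Its $m$-step kernel is $(1-\tau^m)\mu+\tau^m\kappa^m$, so Assumption 1 holds with the same constants.

**The value at zero.** At $\tau=0$ we have $\xi_t=\mu$, and $\phi_{s,t}=0$ for $s<t$. Thus $b_t^\circ=0$ and $v_t^\circ(f)=\mathrm{Var}_\mu(f)$. Since $\sum_jj(j-1)\mathbf Q_j(z)=K(K-1)z^2$, we get
$$\sum_jj(j-1)\beta_j(0)=K(K-1)\int\mathrm{Var}_\mu(G_y)\,d\bar F(y),\qquad \bar F(y)=(G_y,\mu).$$
The distribution functions $G_\cdot(x)$ and $\bar F$ are continuous and define equivalent measures. If the integral vanished, they would coincide for $\mu$-almost every $x$, contrary to the hypothesis. So $\beta(0)\ne0$.

It remains to show that $\beta(\tau)$ extends holomorphically to a neighbourhood of $[0,1]$.

**Complex stability.** Work in the affine space of complex measures of total mass one, with the variation norm. Let $\mathcal U_r$ be the open $r$-neighbourhood of the set $\mathcal P$ of probability measures. It is convex.

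Let $\Phi_{s,t}$ be the map $\xi_s\mapsto\xi_t$. It is a ratio of two expressions that are linear in $\xi_s$ and polynomial in $\tau$. On $[0,1]\times\mathcal P$ its denominator is at least $\gamma^{t-s}$, and by Lemma 1 its derivative in $\xi_s$ has norm at most $C\rho^{t-s}$. Fix $k$ so that this norm is at most $\frac14$ when $t-s=k$.

The maps with $t-s\le k$ are holomorphic and bounded on a fixed complex neighbourhood of $[0,1]\times\mathcal P$, uniformly in the observations. By Cauchy's estimates, there are $r,\epsilon>0$ such that the $k$-step maps are $\frac12$-Lipschitz on $\mathcal U_r$ whenever $\tau$ is within $\epsilon$ of $[0,1]$.

A point at distance $u<r$ from $\mathcal P$ is sent by $k$ steps to distance at most $u/2+C\epsilon$. Fewer steps send it to distance at most $C(u+\epsilon)$. After reducing $\epsilon$, we therefore have:

- trajectories started in $\mathcal P$ stay in $\mathcal U_{r/2}$;
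- every $\Phi_{s,t}$ is holomorphic and $C2^{-(t-s)/k}$-Lipschitz on $\mathcal U_r$.

By Cauchy's estimates again, the first three derivatives of $\Phi_{s,t}$ are $O(2^{-(t-s)/k})$ on $\mathcal U_{r/2}$.

**Extension of $\beta$.** Write $\Delta_x=\delta_x-\xi_s$. Differentiating the ratio $\mathcal E_s$ of Appendix A gives
$$v^\circ_{s,t}(f)=\int\big(f,D\Phi_{s,t}(\xi_s)[\Delta_x]\big)^2\,\xi_s(dx),$$
$$b^\circ_{s,t}(f)=\frac12\int\big(f,D^2\Phi_{s,t}(\xi_s)[\Delta_x,\Delta_x]\big)\,\xi_s(dx).$$
These formulas extend the functions $\beta_t^{(j)}$ of Lemma 2 holomorphically in $\tau$. The Lipschitz argument of that lemma now gives
$$|\beta_t^{(j+1)}-\beta_t^{(j)}|\le C(j+1)2^{-j/k}.$$

The stationary joint density of $j+1$ observations is a polynomial in $\tau$, with $L_1$ norm at most $(|\tau|+|1-\tau|)^{j+1}$. Reduce $\epsilon$ so that $|\tau|+|1-\tau|\le2^{1/(2k)}$. The series of stationary means
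$$\mathbb E\beta_t^{(1)}+\sum_{j\ge1}\mathbb E\big[\beta_t^{(j+1)}-\beta_t^{(j)}\big]$$
then converges uniformly in $\tau$. Its sum is holomorphic and equals $\beta(\tau)$ on $[0,1]$. As it is nonzero at $0$, it has finitely many zeros in $[0,1]$. ∎

## Appendix D. Proofs of Proposition 2 and Theorem 3

**Lemma 4.** *Fix the observations and let Assumptions 1 and 2 hold. Consider a BF with $M$ particles and $\hat\pi_0=\pi_0$. Given functions $|f_t|\le1$, let $\mathbf e\in\mathbb R^W$ have entries $(f_t,\hat\xi_t-\xi_t)$, and let $\mathbf e'$ be an independent copy. For each $\lambda>0$ there is $C_\lambda$ such that*
$$\mathbb E\exp\big(\lambda\langle\mathbf e,\mathbf e'\rangle\big)\le\exp\big(C_\lambda W/M^2\big)\qquad\text{for } M\ge C_\lambda .$$

*Proof.* Apply (A.5) to each entry, with $g_t$ replaced by $1$, and restore the index $t$. This gives $\mathbf e=\mathbf S+\mathbf R$ with $S_t=\sum_{s\le t}U_{s,t}$. Put
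$$\Gamma_{s,t}=(\rho^{s-t}U_{s,t})^2+V_{s,t}^2,\qquad \Gamma_t=\sum_{s\le t}\rho^{t-s}\Gamma_{s,t}.$$
Then $\Gamma_t\le C$ and $|R_t|\le C\Gamma_t$. The Cauchy–Schwarz inequality gives $S_t^2\le C\Gamma_t$. Hence
$$|R_t|+R_t^2+\mathbf e_t^2\le C\Gamma_t. \tag{D.1}$$

Let $\mathbf w\in\mathbb R^W$. Given $\mathcal F_{s-1}$, the sum $\sum_{t\ge s}w_tU_{s,t}$ is a mean of $M$ independent centred variables bounded by $C\sum_{t\ge s}|w_t|\rho^{t-s}$. Successive conditioning, Hoeffding's lemma and Young's convolution inequality give
$$\mathbb E\exp\langle\mathbf w,\mathbf S\rangle\le\exp(C|\mathbf w|^2/M). \tag{D.2}$$

There is $c_0>0$ with $\mathbb E[\exp(c_0M\Gamma_{s,t})|\mathcal F_{s-1}]\le2$. Suppose that $0\le w_t\le c_0(1-\rho)M$. For each $s$, the weights $w_t\rho^{t-s}/(c_0M)$, $t\ge s$, then sum to at most one. Hölder's inequality with these weights and successive conditioning give
$$\mathbb E\exp\Big(\sum_tw_t\Gamma_t\Big)\le\exp\Big(\frac CM\sum_tw_t\Big). \tag{D.3}$$

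Now write, with primes referring to the independent copy,
$$\langle\mathbf e,\mathbf e'\rangle=\langle\mathbf S,\mathbf e'\rangle+\langle\mathbf R,\mathbf S'\rangle+\langle\mathbf R,\mathbf R'\rangle .$$
By Hölder's inequality, it suffices to bound the exponential moment of $3\lambda$ times each term.

For the first two terms, condition on one copy and use (D.2) and (D.1). The third term is at most $C\sum_t\Gamma_t\Gamma'_t$. Condition on the primed copy and use (D.3), which applies for large $M$ because $\Gamma_t'\le C$.

In all three cases the result is at most $\mathbb E\exp(C_\lambda M^{-1}\sum_t\Gamma_t)$. One more application of (D.3) finishes the proof. ∎

**Proof of Proposition 2.** Let $r=t_{n-1}$, and condition on $\mathcal F_r$ and on all observations. Let $\tilde\xi_t$ be the exact predictive measure restarted from $\hat\pi_r$. For $t$ in block $n$, put
$$\hat z_t=\hat F_t(y_t),\qquad \tilde z_t=(G_{y_t},\tilde\xi_t),\qquad z_t=F_t(y_t).$$
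Almost surely these numbers lie in $(0,1)$. The ranks have law $\hat{\mathsf P}=\mathbb E\bigotimes_t\mathbf Q(\hat z_t)$. We compare it first with $\tilde{\mathsf P}=\bigotimes_t\mathbf Q(\tilde z_t)$ and then with $\mathsf P=\bigotimes_t\mathbf Q(z_t)$.

The binomial theorem gives
$$\sum_j\frac{\mathbf Q_j(x)\mathbf Q_j(x')}{\mathbf Q_j(z)}=\Big(1+\frac{(x-z)(x'-z)}{z(1-z)}\Big)^K.$$
Assumption 3 implies $|G_{y_t}-\tilde z_t|\le\gamma^{-1}\min\{\tilde z_t,1-\tilde z_t\}$. The functions
$$f_t=\gamma\,\frac{G_{y_t}-\tilde z_t}{\sqrt{\tilde z_t(1-\tilde z_t)}}$$
are therefore bounded by one. Using two independent copies of the block, we obtain
$$1+\chi^2(\hat{\mathsf P}\,\|\,\tilde{\mathsf P})=\mathbb E\prod_t\big(1+\gamma^{-2}\mathbf e_t\mathbf e_t'\big)^K\le\mathbb E\exp\big(K\gamma^{-2}\langle\mathbf e,\mathbf e'\rangle\big).$$
Apply Lemma 4 with prior $\hat\pi_r$. Total variation is at most $\frac12\sqrt{\chi^2}$, so $\|\hat{\mathsf P}-\tilde{\mathsf P}\|_{\rm TV}\le C\sqrt W/M_n$. If $M_n<\max\{C_\lambda,\sqrt W\}$, this bound holds trivially for large $C$.

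Next, $\|\tilde{\mathsf P}-\mathsf P\|_{\rm TV}\le K\sum_t|\tilde z_t-z_t|$. By Lemma 1,
$$|\tilde z_t-z_t|\le H\big|e_r\big(\kappa(h_{r+1,t}\phi_{r+1,t})\big)\big|,$$
where $h$ and $\phi$ are formed with $f=G_{y_t}$ and with $g_t$ replaced by $1$. The test function depends only on the observations and is bounded by $C\rho^{t-r}$. Define
$$\iota_n=K\sum_t\mathbb E\big[|\tilde z_t-z_t|\,\big|\,\mathcal F_r\big].$$
The stated bound on $\iota_n$ follows from (A.6), applied in block $n-1$.

Finally, average over the observations given $\mathcal F_r$. The $z_t$ are then independent and uniform, so $\mathsf P$ averages to the uniform law on $\{0,\dots,K\}^W$. Convexity of total variation completes the proof. ∎

**Proof of Theorem 3.** By Proposition 2,
$$\mathbb E[2^{aJ_n}|\mathcal F_{t_{n-1}}]\le\varrho+C\min\{1,\sqrt W/M_n\}+C\iota_n .$$
Since $M_n/M_{n-1}\in[\frac12,2]$ and $M_{n-1}$ is $\mathcal F_{t_{n-2}}$-measurable,
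$$\mathbb E[M_n^a\iota_n]\le2^a\,\mathbb E[M_{n-1}^a\iota_n]\le C\,\mathbb E\big[M_n^a(M_n^{-1/2}+\theta^W)\big].$$
Together with $M_{n+1}^a\le1+2^{aJ_n}M_n^a$, this gives
$$\mathbb EM_{n+1}^a\le1+\mathbb E\Big[M_n^a\Big(\varrho+C\min\{1,\sqrt W/M_n\}+CM_n^{-1/2}+C\theta^W\Big)\Big]. \tag{D.4}$$

For a large constant $D$ and all large $W$, the inner bracket is at most $(1+\varrho)/2$ when $M_n\ge D\sqrt W$. It is at most $C$ otherwise. Thus
$$\mathbb EM_{n+1}^a\le\tfrac{1+\varrho}2\,\mathbb EM_n^a+1+C(D\sqrt W)^a, \tag{D.5}$$
which proves the first claim.

For the second claim, fix the observations, take $W\ge m$ and $t=t_n$, and put $\psi=g_t(f-(f,\pi_t))$. Since $g_t\le1$, we have $|e_t(f)|\ge|(\psi,\hat\xi_t)|$. Conditional independence of the particles gives
$$\mathbb E[(\psi,\hat\xi_t)^2|\mathcal F_{t-1}]\ge(\psi^2,\zeta_t)/M_n .$$
We also have $\zeta_{s+1}\ge\gamma\,\kappa\hat\xi_s$ and $\mathbb E[\hat\xi_s|\mathcal F_{s-1}]=\zeta_s$. Therefore
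$$\mathbb E[\zeta_t|\mathcal F_{t-m}]\ge\gamma^{m-1}\kappa^m\hat\pi_{t-m}\ge\gamma^{m-1}\varepsilon\mu.$$
Moreover, $(\psi^2,\mu)\ge\gamma^2\mathrm{Var}_\mu(f)$. Integrating and using Jensen's inequality, we obtain
$$\mathbb Ee_{t_n}(f)^2\ge\gamma^{m+1}\varepsilon\,\mathrm{Var}_\mu(f)\,\mathbb EM_n^{-1}\ge\gamma^{m+1}\varepsilon\,\mathrm{Var}_\mu(f)\,(\mathbb EM_n^a)^{-1/a}. \tag{D.6}$$
The second claim now follows from the first. ∎

## Appendix E. Proof of Theorem 4

Write $v_t=v_t(f)$. By (3.1), $\|z_t\|_2\le C$, and hence $\|\hat v_t\|_2\le C$. Also $\hat v_t\ge\delta$. Therefore
$$\|\hat v_{t+1}-\hat v_t\|_2\le C\delta^4,\qquad \|\hat v_t^{-1}-\hat v_s^{-1}\|_2\le C\delta^2|t-s|. \tag{E.1}$$
Let $r=\max\{0,\,t-\lceil1/\delta\rceil\}$. The pilots are conditionally independent given $\mathcal F_r$, so (A.6) gives
$$\mathbb E[z_t|\mathcal F_r]=v_t+O(P^{-1/2}+P\theta^{1/\delta})=v_t+O(\delta^2). \tag{E.2}$$

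**Error.** The variable $\hat v_{r+1}$ is $\mathcal F_r$-measurable. Use (E.1) to replace $\hat v_t$ by $\hat v_{r+1}$, apply (E.2), and use (E.1) again. This yields
$$\mathbb E[z_t/\hat v_t]=v_t\,\mathbb E\hat v_t^{-1}+O(\delta).$$
For the main filter, $\omega_t\le\eta/\sqrt\delta$ and $0\le v_{s,t}\le C\rho^{2(t-s)}$. By (3.2) and (E.1),
$$\eta^{-2}\,\mathbb Ee_t(f)^2\le\sum_sv_{s,t}\,\mathbb E\hat v_s^{-1}+C\eta\delta^{-3/2}\le\mathbb E[z_t/\hat v_t]+C\delta. \tag{E.3}$$

Put
$$u_t=\frac{\hat v_{t+1}}{\hat v_t}-1=\delta^4\Big(\frac{z_t+\delta}{\hat v_t}-1\Big).$$
Then $u_t\ge-\frac12$, so $u_t\le\log(1+u_t)+u_t^2$. By (E.1), $\mathbb Eu_t^2\le C\delta^6$. The logarithms telescope over $I$, and the mean of their sum is at most $\log(C/\delta)$. Hence
$$\frac1{|I|}\sum_{t\in I}\mathbb E[z_t/\hat v_t]\le1+C\delta^2+\frac{\log(C/\delta)}{\delta^4|I|}\le1+C\delta .$$
With (E.3), this proves the error bound.

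**Cost.** Sum the identity $\hat v_t=z_t+\delta-\delta^{-4}(\hat v_{t+1}-\hat v_t)$ over $I$. By (E.2), the average of $\mathbb E\hat v_t$ over $I$ is at most $\bar v_I+C\delta$. Since $\eta^2(1+2P)\le C\delta^2$, the cost bound follows.

**Converse.** For constant $M$, (3.2) shows that the average MSE is at least $(\bar v_I-CM^{-1/2})/M$. For $M\ge\delta^{-2}$ this is at least $(\bar v_I-C\delta)/M$, which gives the claim. ∎

## References

Del Moral P (2004) *Feynman–Kac Formulae: Genealogical and Interacting Particle Systems with Applications.* Springer.

Del Moral P, Doucet A, Peters GW (2007) Sharp propagation of chaos estimates for Feynman–Kac particle models. *Theory Probab Appl* 51.

Del Moral P, Gerber M (2026) A perturbation theory for Feynman–Kac models and their particle interpretations. arXiv:2610.21587.

Del Moral P, Guionnet A (2001) On the stability of interacting processes with applications to filtering and genetic algorithms. *Ann Inst H Poincaré Probab Statist* 37.

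Douc R, Moulines E, Olsson J (2014) Long-term stability of sequential Monte Carlo methods under verifiable conditions. *Ann Appl Probab* 24.

Elvira V, Míguez J, Djurić PM (2016) A novel algorithm for adapting the number of particles in particle filtering. *IEEE Sensor Array and Multichannel Signal Processing Workshop.*

Elvira V, Míguez J, Djurić PM (2017) Adapting the number of particles in sequential Monte Carlo methods through an online scheme for convergence assessment. *IEEE Trans Signal Process* 65. arXiv:1509.04879.

Elvira V, Míguez J, Djurić PM (2021) On the performance of particle filters with adaptive number of particles. *Stat Comput* 31. arXiv:1911.01383.

Fox D (2003) Adapting the sample size in particle filters through KLD-sampling. *Int J Robot Res* 22.

Gibbs I, Candès E (2021) Adaptive conformal inference under distribution shift. *Adv Neural Inf Process Syst* 34.

Gordon N, Salmond D, Smith AFM (1993) Novel approach to nonlinear/non-Gaussian Bayesian state estimation. *IEE Proc F* 140.

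Hall P, Heyde CC (1980) *Martingale Limit Theory and Its Application.* Academic Press.

Han G, Marcus B (2006) Analyticity of entropy rate of hidden Markov chains. *IEEE Trans Inf Theory* 52.

Ingster YI, Suslina IA (2003) *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.

Karjalainen J, Lee A, Singh SS, Vihola M (2023) On the forgetting of particle filters. arXiv:2309.08517.

Le Gland F, Oudjane N (2004) Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters. *Ann Appl Probab* 14.

Lee A, Whiteley N (2018) Variance estimation in the particle filter. *Biometrika* 105.

Olsson J, Douc R (2019) Numerically stable online estimation of variance in particle filters. *Bernoulli* 25.
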